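# Optimization Without Linkage Discovery: The Quantum Query Complexity of Bounded Integer Additively Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the linkage of an additively separable function must be discovered in order to optimize it, and show that for quantum algorithms the answer is no. Consider order-$k$ additively separable functions on strings of length $\ell$, with $k\ge2$ and $w$-bit integer subfunctions. We find a global optimum with certainty using $\mathrm{poly}(k,w)\,2^k$ quantum queries, a number that does not depend on $\ell$. Finding the linkage groups requires $\Omega(\log\ell)$ queries. When bounded error is allowed, we determine both complexities up to factors polynomial in $k$ and $w$. Optimization costs $\min\{2^k,\sqrt{2^k\log\ell}\}$, and linkage discovery costs an additional $\log\ell$. A polynomial dependence on $w$ cannot be avoided.

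## 1 Introduction

A function on binary strings of length $\ell$ is *order-$k$ additively separable* if

$$f(s)=\sum_{r=1}^m f_r(s),$$

where the subfunctions depend on disjoint sets of at most $k$ positions. Neither the sets nor the subfunctions are known to the optimizer. This class, which contains the concatenated trap functions, is a standard model of a problem made of building blocks.

The usual way to maximize such a function is to find out which positions belong together and then search each group. Heckendorn and Wright [12] analyzed the first step using pairwise probes. Streeter [19], who treats it as the main difficulty, combined a randomized linkage test with binary search to obtain $O(2^k\ell\ln\ell)$ evaluations. Later algorithms reconstruct more general functions of bounded degree [6, 9], and those of Bshouty and Mazzawi [6] give $O(\ell)$ evaluations for fixed $k$. Every classical algorithm needs $\Omega(\ell/\log\ell)$ evaluations, even when the subfunctions take only the values 0 and 1 [10].

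Quantum algorithms can learn interactions much faster. A hidden matching, which is the linkage structure for $k=2$, can be learned from $O(\log\ell)$ queries to its edge-counting function [15, 16]. A constant number of queries is known to suffice for linear functions with binary weights [3], and for certain symmetric functions of known shape [17]. Herman et al. [13] optimize continuous block-separable functions using a number of queries polynomial in the dimension. We know of no bound independent of $\ell$ for unknown subfunctions on unknown groups.

This paper asks whether the optimum can be found at a lower cost than the linkage. We assume that the subfunctions take $w$-bit integer values and that $f$ can be queried in superposition. Put

$$B=\min\{2^k,\sqrt{2^k\lg\ell}\}.$$

We prove the following for $2\le k\le\ell$.

- A global optimum can be found with certainty using $\mathrm{poly}(k,w)\,2^k$ queries, and with probability $2/3$ using $\mathrm{poly}(k,w)\,B$ queries (Theorem 2).
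- $B/\mathrm{poly}(k)$ queries are necessary, even if the sets of positions are known (Theorem 3).
- Linkage discovery costs $B+\lg\ell$ queries, up to factors polynomial in $k$ and $w$ (Corollary 1 and Theorem 4).
- $\Omega(\min\{\ell,w^{1/3}\})$ queries are necessary even for linear functions (Theorem 5).

Thus for fixed $k$ and $w$, optimization takes $\Theta(1)$ queries and linkage discovery takes $\Theta(\log\ell)$.

The following subsection fixes the model, and Section 2 outlines the algorithm. Section 3 shows how positions can communicate over links that have not been located. Section 4 gives distinct labels to the positions of each group, and Section 5 completes the algorithm. Section 6 proves the lower bounds. Section 7 discusses limitations, and Section 8 concludes.

### 1.1 Definitions and Notation

As in [19], $s.i$ is bit $i$ of $s$, and $s[i\to b]$ is $s$ with that bit set to $b$. We write $s[C\to0]$ for $s$ with all positions in $C$ set to 0. Let

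$$\partial_jf(s)=f(s[j\to1])-f(s[j\to0]).$$

**Definition 1.** Distinct positions $i$ and $j$ are *linked* if $\partial_jf(s[i\to0])\ne\partial_jf(s[i\to1])$ for some $s$. The connected components of this symmetric relation are the *linkage groups*. ■

**Definition 2.** $\mathcal F(\ell,k,w)$ is the class of order-$k$ additively separable functions whose subfunctions, at most $\ell$ in number, take values in $\{0,\dots,2^w-1\}$. ■

For a linkage group $\gamma$ and $x\in\{0,1\}^\gamma$, let $f_\gamma(x)=f(x,0)-f(0)$, where $(x,0)$ is $x$ padded with zeros. By Theorem 2 of [19],

$$f(s)=f(0)+\sum_\gamma f_\gamma(s|_\gamma).\tag{1}$$

For $f\in\mathcal F(\ell,k,w)$ we have $|\gamma|\le k$, $|f_\gamma|<2^w$ and $|\partial_jf|<2^w$.

**Definition 3.** A *query* is the unitary $|s,y\rangle\mapsto|s,\,y+f(s)\bmod2^L\rangle$, where $L=w+1+\lceil\lg\ell\rceil$. Arbitrary operations that do not depend on $f$ are allowed between queries. ■

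Put $N=2^{w+1}$ and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. By preparing $y$ in a Fourier basis state, one query performs the *phase query* $|s\rangle\mapsto e(af(s)/N)|s\rangle$ for any chosen integer $a$.

**Definition 4.** A procedure is *local* if each position owns private registers, and the procedure alternates operations on the registers of single positions with phase queries. Each position supplies one qubit to each query. The sequence of multipliers $a$ is fixed in advance. An idle position supplies $|0\rangle$. ■

By (1), a phase query is a tensor product over the linkage groups, up to a global phase. A local procedure therefore runs independently in every group, and each query serves all groups at once. In Sections 3–5 we analyze one group $\gamma$.

A local procedure with classical inputs can be made a local unitary by deferring its measurements and using the inputs only as controls. Its *clean form* runs this unitary on fresh workspace, XORs the outputs into designated qubits, and runs the inverse. We use the following standard fact [2].

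**Fact 1.** Suppose that on every input in a set $X$, a procedure gives a prescribed output with probability at least $1-\eta$. On any superposition of inputs from $X$, possibly entangled with other registers, its clean form differs by at most $2\sqrt\eta$ in norm from the map that XORs in the prescribed output and does nothing else. ■

Throughout, $k\ge2$, $K=2^k$ and $q=k^2$. The procedures have an error parameter $0\le\delta\le1/2$, and

$$T=\min\{K,\sqrt{K\lg(1/\delta)}\},$$

with $T=K$ when $\delta=0$. We write "poly" for a polynomial in $k$ and $w$ that does not depend on $\ell$ or $\delta$.

## 2 Overview of the Algorithm

We regard the positions as agents who cannot see one another. If $i$ is linked to $j$, then in a suitable context $i$ can change $\partial_jf$, and $j$ can measure the change. This lets $i$ signal to $j$ although neither knows the other's index. Signals never leave a linkage group. Figure 1 shows how they are used.

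```
Procedure LOCALOPTIMIZE(f, δ):
1. Give the positions of each group distinct labels from {1,...,q}.
2. For each pair of labels held by linked positions, find a context
   in which one position can send bits to the other.
3. Using these channels to evaluate f_γ, search for its maximum.
4. Each position outputs its own bit of the maximizer.
```

**Fig. 1.** Outline of the algorithm. Each step is carried out in all groups simultaneously.

There are two obstacles. First, a context in which a link is visible may be as rare as $2^{-k}$. Grover search for it calls for a reflection acting jointly on the qubits of a group, and we do not know which qubits these are. Search without this reflection has been achieved for a single marked string [14] and for marked sets with a product structure [8]. Lemma 3 handles arbitrary marked sets and reproduces Grover's rotation exactly, which is what the bound $B$ requires.

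Second, agents must take turns to listen, so they need distinct labels. Random labels of constant length collide in a constant fraction of the groups, while the indices themselves have $\lg\ell$ bits. We need a method that never fails. Tani, Kobayashi and Matsumoto [20] showed that symmetry can be broken with certainty in anonymous quantum networks, and we borrow their idea of canceling the unwanted outcomes by interference. Their protocols assume working communication links. Ours work reliably only after the labels are distinct, so Section 4 gives a different construction.

## 3 Communicating Through Undiscovered Links

Lemma 1 lets a position read a difference of $f$. Lemmas 2–3 and Figure 2 concern search. Lemma 4 and Figure 3 combine them into a broadcast. In each procedure some positions are designated *listeners*, and each position knows only its own role.

**Lemma 1.** Let each position $i$ hold a bit $x.i$ and an accumulator $y_i\in\mathbb Z_N$. There is a local unitary $D$, using $2(w+1)$ queries, that is the identity on a group with no listener. On a group with exactly one listener $j$, it adds $\partial_jf(x)$ to $y_j$.

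**Proof:** This is the usual phase kickback. Each listener applies the Fourier transform to its accumulator. Let $\hat y$ denote the basis value of the transformed register.

For $r=0,\dots,w$, make phase queries with $a=2^r$ and $a=-2^r$. A non-listener supplies $x.i$ to both. A listener supplies bit $r$ of $\hat y$ to the first and 0 to the second.

With no listener the phases cancel. With one listener $j$ their product is $e(\hat y\,\partial_jf(x)/N)$. The listener's inverse Fourier transform turns this phase into the stated addition. ■

Suppose each position $i$ has a register with a distinguished unit vector $u_i$. Let $\omega=e(1/(k+1))$, and define

$$U=\bigotimes_{i\in\gamma}u_i,\qquad W=\bigotimes_{i\in\gamma}\Big(|u_i\rangle\langle u_i|+\omega\big(I-|u_i\rangle\langle u_i|\big)\Big).$$

Every power of $W$ is local and uses no queries.

**Lemma 2.** $\displaystyle\frac1{k+1}\sum_{t=0}^kW^t=|U\rangle\langle U|$.

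**Proof:** Choose at each position an orthonormal basis containing $u_i$. A product of basis vectors that differs from $U$ in $n$ factors has eigenvalue $\omega^n$. Since $0\le n\le k$, the average of $\omega^{nt}$ is 1 for $n=0$ and is 0 otherwise. ■

A *marker* for a set $M\subseteq\{0,1\}^\gamma$ is a local unitary that, given $|x\rangle$ and zero workspace, flips a flag qubit of the unique listener exactly when $x\in M$, and does nothing else.

We will search a subcube $X\subseteq\{0,1\}^\gamma$. Each position knows whether its bit is free in $X$, in which case $u_i=|+\rangle$, or fixed to a value $b$, in which case $u_i=|b\rangle$.

```
Procedure SWEEP(action):
For t from 0 to k:
   Apply W^(-t) to the search qubits. Apply MARK.
   A listener performs the action if flag = 1, clock = t and coin = 1.
   Apply MARK^(-1). Apply W^t.

Procedure TRIAL(κ, r):
1. Each position prepares its search qubit in state u_i.
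2. Each listener prepares χ, which consists of a clock uniform over
   {0,...,k} and a coin in state √(1-κ)|0> + √κ|1>.
3. Do r times:
      SWEEP(multiply by -1).
      Each listener applies 2|χ><χ| - I to its clock and coin.
4. SWEEP(flip a result qubit, initially 0).
5. Each listener measures its result qubit.
```

**Fig. 2.** Procedure TRIAL, which uses a given local unitary MARK. Only the listener knows the clock, so the other positions step through all of its values.

**Lemma 3.** Suppose MARK uses $\tau$ queries. There is a local procedure DETECT, using $O(k\tau T)$ queries, with the following properties.

(a) Suppose there is one listener and MARK is a marker for $M$. If $M\cap X=\emptyset$, the listener answers no. Otherwise it answers yes with probability at least $1-\delta$.

(b) If MARK acts as the identity when its workspace is zero, then all listeners answer no, however many there are.

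**Proof:** DETECT runs a sequence of trials, and a listener answers yes if any of its results is 1. In case (b) no flag is ever set, so every result is 0.

For (a), let $\Pi$ project onto the strings in $M$, and put $\epsilon=|M\cap X|/|X|=\langle U|\Pi|U\rangle$. On the clock, coin and search qubits, define the projectors

$$P=|\chi\rangle\langle\chi|\otimes I,\qquad R=\sum_{t=0}^k|t\rangle\langle t|\otimes|1\rangle\langle1|\otimes W^t\Pi W^{-t}.$$

An iteration of step 3 applies $(2P-I)(I-2R)$, and steps 4–5 measure $R$. The initial state is $\psi=\chi\otimes U$. By $WU=U$ and Lemma 2,

$$PR\psi=\chi\otimes\frac{\kappa}{k+1}\sum_{t=0}^kW^t\Pi U=\kappa\epsilon\,\psi.$$

Hence the span of $\psi$ and $R\psi$ is invariant under $P$ and $R$, and on this span $P$ is the projector onto $\psi$. The trial is therefore ordinary amplitude amplification [5]. Its result is 1 with probability

$$\sin^2((2r+1)\theta),\qquad\text{where }\sin^2\theta=\kappa\epsilon.$$

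This probability is 0 if $\epsilon=0$.

We schedule the trials as in Buhrman, Cleve, de Wolf and Zalka [7]. Note that $\epsilon$ is a multiple of $1/K$. Let $h=\min\{K,\lceil\lg(1/\delta)\rceil\}$. For $a=1,\dots,h$, run a trial with

$$r=\lceil\sqrt{K/a}\,\rceil,\qquad\kappa=\frac Ka\sin^2\frac{\pi}{4r+2}\le1.$$

This trial succeeds with certainty if $\epsilon=a/K$.

Then run $3h$ trials with $\kappa=1/2$ and $r$ uniform in $\{0,\dots,J-1\}$, where $J=\lceil\sqrt{K/h}\,\rceil$. To keep the schedule fixed, each listener chooses $r$ privately and omits its own actions and reflections in the surplus iterations. If $\epsilon>h/K$, then $\sin2\theta\ge\sqrt\epsilon\ge1/J$. As in [4], each of these trials then succeeds with probability

$$\frac12-\frac{\sin4J\theta}{4J\sin2\theta}\ge\frac14.$$

This case occurs only when $h<K$, so all $3h$ trials fail with probability at most $2^{-h}\le\delta$.

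There are $O(\sqrt{Kh})=O(T)$ sweeps in total, and each uses $O(k\tau)$ queries. ■

The marker in Figure 3 is a variant of Streeter's linkage test. Each position holds a label $c_i\in\{1,\dots,q\}$, and the labels need not be distinct.

```
Procedure ECHO(C), acting on a string x:
1. Apply D with the string x, then D^(-1) with the string x[C→0].
2. Each listener flips its flag if its accumulator is nonzero.
3. Undo step 1.

Procedure BROADCAST(β):
1. Position i is informed if β_i = 1.
2. Do k-1 times:
      For a from 1 to q:
         The listeners are the uninformed positions with label a.
         Run DETECT with all bits free and MARK = ECHO(informed positions).
         Listeners that answer yes become informed.
3. Each position outputs whether it is informed.
```

**Fig. 3.** Procedures ECHO and BROADCAST. Each position needs to know only whether it belongs to $C$.

With one listener $j$, ECHO($C$) is a marker for

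$$\{x:\partial_jf(x)\ne\partial_jf(x[C\to0])\},\tag{2}$$

because the difference of the two sides has absolute value less than $N$.

**Lemma 4.** BROADCAST uses $\mathrm{poly}\cdot T$ queries.

(a) If $\beta_i=0$ for all $i\in\gamma$, then all outputs in $\gamma$ are 0 with certainty, whatever the labels.

(b) If the labels in $\gamma$ are distinct and $\beta_i=1$ for some $i\in\gamma$, then all outputs in $\gamma$ are 1 with probability at least $1-k\delta$.

**Proof:** (a) If $C\cap\gamma=\emptyset$, then step 1 of ECHO applies a unitary followed by its inverse. This holds however the listeners interfere with one another. The accumulators remain zero, and Lemma 3(b) applies.

(b) Consider a pass of step 2 that begins with part of $\gamma$ uninformed. Since $\gamma$ is connected, some uninformed $j$ is linked to an informed $i$. At its turn, $j$ is the only listener in $\gamma$.

Choose $x$ with $\partial_jf(x[i\to0])\ne\partial_jf(x[i\to1])$. These two strings become equal when $C$ is set to zero, so one of them lies in (2). By Lemma 3(a), $j$ becomes informed with probability at least $1-\delta$. A union bound over the $k-1$ passes finishes the proof. ■

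## 4 Breaking Symmetry

Lemma 5 recognizes distinct labelings. Lemma 6 removes the amplitude on all other labelings in finitely many steps. Figure 4 and Theorem 1 put them together.

For $1\le b\le k$, the procedure FINDCHIEF($b$) works as follows. For each label $a$, run BROADCAST with $\beta_i=1$ exactly when $c_i=a$. Let $S_i$ be the set of labels $a$ for which position $i$ receives the output 1. Position $i$ outputs 1 if $|S_i|=b$ and $c_i=\min S_i$, and outputs 0 otherwise.

**Lemma 5.** Suppose $|\gamma|\le b$. If the labels take fewer than $b$ values on $\gamma$, then all outputs of FINDCHIEF($b$) in $\gamma$ are 0. Otherwise, with probability at least $1-k^2\delta$, the position with the least label outputs 1 and all others output 0.

**Proof:** By Lemma 4(a), $S_i$ contains only labels that occur in $\gamma$. This proves the first statement. In the remaining case $|\gamma|=b$ and the labels are distinct. Applying Lemma 4(b) to each of the $b$ labels that occur shows that, with the stated probability, every $S_i$ is the set of these labels. ■

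Now let the label registers be quantum. Define $U$ and $W$ as in Lemma 2, with each $u_i$ the uniform superposition of the $q$ labels. For a group of size $b$, let $\Pi$ project onto the labelings whose $b$ labels are distinct.

**Lemma 6.** There are complex numbers $\mu_{b,0},\dots,\mu_{b,k}$ of modulus at most 1, depending only on $b$ and $k$, such that the operators

$$A_t=W^t\big(I-(1-\mu_{b,t})\Pi\big)W^{-t}$$

satisfy $A_k\cdots A_1A_0U=0$.

**Proof:** Let $V$ be the uniform superposition of the distinct labelings. Then $\langle U,V\rangle=\sqrt p$, where

$$p=\prod_{a=0}^{b-1}\Big(1-\frac aq\Big)\ge1-\frac{b(b-1)}{2q}>\frac12.$$

Put $v_t=W^tV$. Each $v_t$ is $\sqrt p\,U$ plus an orthogonal vector of squared norm $1-p$. Therefore

$$\operatorname{Re}\langle v_t,v_r\rangle\ge p-(1-p)>0\qquad\text{for all }t,r.$$

Define

$$\phi_t=\sum_{r=t}^kv_r,\qquad z_t=\langle v_t,\phi_t\rangle,\qquad\mu_{b,t}=1-\frac1{z_t}.$$

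Then $\operatorname{Re}z_t\ge1$, so $|\mu_{b,t}|=|z_t-1|/|z_t|\le1$.

A permutation of $\{1,\dots,q\}$, applied to all label registers at once, fixes $V$ and commutes with $W$. Hence $W^{-t}\phi_t$ is invariant under all such permutations. The distinct labelings form a single orbit, so $\Pi$ acts as $|V\rangle\langle V|$ on invariant vectors. It follows that

$$A_t\phi_t=\phi_t-z_t^{-1}\langle v_t,\phi_t\rangle\,v_t=\phi_t-v_t=\phi_{t+1},$$

where $\phi_{k+1}=0$. Finally, Lemma 2 gives $\phi_0=(k+1)\sqrt p\,U$. ■

```
Procedure ASSIGNLABELS:
For b from k down to 1:
   Each unfinished position prepares a label register in state u_i.
   For t from 0 to k, with μ = μ_(b,t):
      1. Apply W^(-t).
      2. Run clean FINDCHIEF(b), XORing the outputs into fresh qubits g_i.
      3. Controlled on g_i = 1, position i rotates a fresh qubit β_i
         from |0> to μ|0> + √(1-|μ|²)|1>.
      4. Run clean FINDCHIEF(b) again, to erase the g_i.
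      5. Run clean BROADCAST(β) and measure its outputs. A position that
         obtains 1 measures its label, keeps it, and is finished.
      6. Apply W^t.
```

**Fig. 4.** Procedure ASSIGNLABELS. Finished positions remain idle. Any position still unfinished at the end takes the label 1.

**Theorem 1.** ASSIGNLABELS uses $\mathrm{poly}\cdot T$ queries. The labels it gives to any particular linkage group are distinct with probability at least $1-O(k^3\sqrt\delta)$. When $\delta=0$, the labels are distinct within every group with certainty.

**Proof:** First replace each clean call by its ideal map. For FINDCHIEF this map writes the output described in Lemma 5, and for BROADCAST it writes the OR of the bits $\beta_i$ in the group.

While $b>|\gamma|$, all $g_i$ and $\beta_i$ are zero and no position of $\gamma$ finishes. Now let $b=|\gamma|$. After step 4, a basis state with $\beta\ne0$ has distinct labels, and the $g_i$ are zero. Step 5 has two possible outcomes.

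- All positions obtain 1. They then finish together, with distinct labels.
- All positions obtain 0. Then $\beta=0$, and steps 1–6 have applied $A_t$ to the unnormalized state of the labels.

By Lemma 6, the probability of obtaining 0 for every $t$ is zero. The group therefore finishes with distinct labels, and it never takes part in a stage with $b<|\gamma|$.

In this ideal run, FINDCHIEF is used only when $|\gamma|\le b$. BROADCAST is used only on superpositions of inputs in which $\beta=0$ or the labels are distinct. By Lemmas 4–5 and Fact 1, each real call is within $2k\sqrt\delta$ of the ideal call on the state that occurs. There are $3k(k+1)$ calls, and replacing them one at a time changes the final distribution by $O(k^3\sqrt\delta)$ in total variation. ■

## 5 Optimizing Additively Separable Functions

Once the labels are distinct, Lemma 7 turns detection into search. Lemma 8 builds channels cheap enough to be used inside a marker, and Theorem 2 uses them to maximize $f_\gamma$.

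**Lemma 7.** Suppose the labels in $\gamma$ are distinct, and a marker for $M$ uses poly queries. Using $\mathrm{poly}\cdot T$ queries, and with failure probability at most $\mathrm{poly}\cdot\delta$, all positions can learn whether $M$ is empty. If it is not, each position also obtains its own bit of one element of $M$.

**Proof:** Run DETECT with all bits free and broadcast the answer. Then, for each label $a$ in turn, the position with label $a$ fixes its bit to 0, if there is such a position. Run DETECT on the current subcube and broadcast the answer. If the answer is no, that position changes its bit to 1.

If $M\ne\emptyset$ and no call fails, the current subcube always meets $M$, and it ends as a single string. ■

**Lemma 8.** Suppose the labels in $\gamma$ are distinct. After a preparation that uses $\mathrm{poly}\cdot T$ queries and fails with probability at most $\mathrm{poly}\cdot\delta$, the following hold.

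(a) If each position holds $n$ bits, then every position can obtain all of these bits, exactly and reversibly, using $\mathrm{poly}\cdot n$ queries.

(b) For any threshold $\theta$ known to the position with the least label, there is a marker for $\{x:f_\gamma(x)\ge\theta\}$ that uses poly queries and has this position as its listener.

**Proof:** Consider each ordered pair of different labels in turn, and suppose they belong to positions $i$ and $j$ of $\gamma$. Apply Lemma 7 to ECHO($\{i\}$) with listener $j$. If either label is absent from $\gamma$, the first broadcast reports no.

The set (2) is nonempty exactly when $i$ and $j$ are linked. In that case the group obtains a string $z$ in (2), and necessarily $z.i=1$. Running ECHO($\{i\}$) on $z[i\to\beta]$ then flips the flag of $j$ exactly when $\beta=1$. This is an exact controlled-NOT from $i$ to $j$, using $O(w)$ queries.

Every position also learns which pairs of labels are linked. In particular, it knows whether its own label is the least in its group.

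(a) Each position keeps a table with one slot per label and initially fills only its own slot. In each of $k-1$ rounds, every ordered pair of labels has a turn. If the two labels belong to linked positions, the first copies its table into fresh registers of the second. Otherwise the group is idle. Positions merge the tables they receive, keeping the old copies for reversibility. Since $\gamma$ is connected, all tables are complete at the end.

(b) Let $x^{(j)}$ be $x$ with the bits at all labels greater than or equal to $c_j$ set to zero. By telescoping,

$$f_\gamma(x)=\sum_{j\in\gamma}(x.j)\,\partial_jf(x^{(j)}).$$

Using Lemma 1 once for each label, every position computes its own term. The residue modulo $N$ determines the term because $|\partial_jf|<N/2$. Share the terms using (a). The listener adds them and flips its flag if the sum is at least $\theta$. Then reverse the computation of the sum. ■

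**Theorem 2.** Let $f\in\mathcal F(\ell,k,w)$. A local algorithm finds a global optimum of $f$

(i) with certainty, using $\mathrm{poly}(k,w)\,2^k$ queries;

(ii) with probability at least $1-\eta$, for any $0<\eta\le1/2$, using $\mathrm{poly}(k,w)\sqrt{2^k\lg(\ell/\eta)}$ queries.

For fixed $k$ and $w$, the algorithm in (i) uses $O(1)$ queries and $O(\ell)$ qubits.

**Proof:** Run ASSIGNLABELS and the preparation of Lemma 8. Since $f_\gamma(0)=0$, the maximum of $f_\gamma$ lies in $\{0,\dots,2^w-1\}$. The position with the least label finds this maximum by binary search, using $w$ calls to DETECT with the marker of Lemma 8(b). Applying Lemma 7 with $\theta$ equal to the maximum gives each position its bit of a maximizer of $f_\gamma$. By (1), these bits form a global optimum if every group succeeds.

The algorithm uses $\mathrm{poly}\cdot T$ queries, and a given group fails with probability at most $G\sqrt\delta$, for some polynomial $G=G(k,w)\ge1$. For (i), take $\delta=0$. For (ii), take $\delta=(\eta/(\ell G))^2$ and use a union bound over at most $\ell$ groups.

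When $\delta=0$, the program run by each position depends only on $k$ and $w$. The only other storage is the $L$-qubit answer register. This proves the space bound. ■

**Corollary 1.** The linkage groups of $f\in\mathcal F(\ell,k,w)$ can be found with probability at least $2/3$ using $\mathrm{poly}(k,w)(B+\lg\ell)$ queries.

**Proof:** Run ASSIGNLABELS and the preparation of Lemma 8, with whichever of the two choices of $\delta$ above is cheaper for $\eta=1/3$. Then use Lemma 8(a) to share the indices of the positions. ■

## 6 Lower Bounds

The results in this section apply to all quantum algorithms, local or not, that succeed with probability at least $2/3$ on every function in the class. They rest on the following standard expansion, which underlies the polynomial method [1].

**Lemma 9.** Consider a $Q$-query algorithm, with its measurements deferred, run on functions that depend only on the first $n$ positions. Its final state has the form

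$$\sum_{s_1,\dots,s_Q\in\{0,1\}^n}\phi\big(s_1,\dots,s_Q;\,f(s_1),\dots,f(s_Q)\big),$$

where the vectors $\phi(\cdot)$ have norm at most 1 and depend on $f$ only through the displayed values. Consequently, the probability of any output event is a sum of $2^{2nQ}$ terms of modulus at most 1, each determined by the values of $f$ on $2Q$ fixed strings.

**Proof:** Before each query, insert the resolution of the identity on the first $n$ qubits of the query string. On the part where these qubits equal $s$, the query is a unitary determined by $f(s)$. Expanding the squared norm gives the second statement. ■

The next lemma uses a dual polynomial for OR in the style of Špalek [18]. Its tensor power gives a dual form of the small-error search bound of [7].

**Lemma 10.** Let $g_1,\dots,g_m\in\{0,1\}^K$ be tables, where $K=2^k\ge4$. Let $F$ be a polynomial in their entries, of degree at most $d$ in the entries of each table, with values in $[0,1]$ on all Boolean inputs. Suppose $F\ge2/3$ when every table is nonzero and $F\le1/3$ otherwise. Then

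$$d=\Omega\big(\min\{K,\sqrt{K\lg(2m)}\}\big).$$

**Proof:** Put

$$h=\max\{1,\min\{\lfloor\log_4m\rfloor,K/4\}\},\qquad n=\lfloor\sqrt{K/(4h)}\rfloor\ge1.$$

Lagrange interpolation at the nodes $1$ and $4j^2$, for $1\le j\le n$, gives coefficients $\lambda_t$ with $p(0)=\sum_t\lambda_tp(t)$ for every polynomial $p$ of degree at most $n$. Explicitly,

$$|\lambda_{4j^2}|=\frac1{4j^2-1}\cdot\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\le\frac2{4j^2-1}.$$

These numbers sum to less than 1. Since $\sum_t\lambda_t=1$, we also have $|\lambda_1|<2$.

Define a signed measure $\psi$ on $\{0,1\}^{4n^2}$ by putting mass 1 on the zero string and spreading mass $-\lambda_t$ uniformly over the strings of weight $t$. Then $\|\psi\|_1<4$. The average of a polynomial of degree at most $n$ over the strings of weight $t$ is a polynomial of degree at most $n$ in $t$. Hence $\psi$ annihilates every polynomial of degree at most $n$.

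Regard $\Psi=\psi^{\otimes h}$ as a signed measure on tables, with any unused entries set to zero. It annihilates every monomial of degree less than $h(n+1)$, because such a monomial has degree at most $n$ in one of the $h$ factors. Also $\Psi(0)=1$ and $\|\Psi\|_1<4^h$.

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $\Psi$, normalized to be probability measures. They agree on all polynomials of degree less than $h(n+1)$, and

$$\nu_-(0)=0,\qquad\nu_+(0)>2\cdot4^{-h}.$$

If $d<h(n+1)$, then $F$ has the same expectation under $\nu_-^{\otimes m}$ and $\nu_+^{\otimes m}$. The first expectation is at least $2/3$. Under the second distribution, the probability that every table is nonzero is less than $(1-2\cdot4^{-h})^m$. This is at most $1/2$, since either $h=1$ or $4^h\le m$. The second expectation is therefore less than $2/3$, a contradiction.

Thus $d\ge h(n+1)>\sqrt{Kh}/2$. ■

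**Theorem 3.** Let $2\le k\le\ell$ and $m=\lfloor\ell/k\rfloor$. Finding a global optimum of a function in $\mathcal F(\ell,k,1)$ requires

$$\Omega\big(\min\{2^k,\sqrt{2^k\lg(2m)}\}\big)=\Omega(B/\sqrt k)$$

queries, even if the sets of positions used by the subfunctions are known.

**Proof:** Fix $m$ disjoint blocks of $k$ positions, and let the subfunction on block $r$ have the table $g_r$. Run a $Q$-query optimizer, evaluate $f$ on its output, and accept if the value is $m$.

A value of $f$ depends on one entry of each table. By Lemma 9, the acceptance probability is a polynomial of degree at most $2(Q+1)$ in each table. It satisfies the hypotheses of Lemma 10. Since at least one query is needed, the first bound follows. The second follows from $\ell\le(2m)^k$. ■

**Theorem 4.** For $2\le k\le\ell$, finding the linkage groups of a function in $\mathcal F(\ell,k,1)$ requires $\Omega(B/\sqrt k+\lg\ell)$ queries. As $\ell\to\infty$, at least $(\frac12-o(1))\lg\ell$ queries are needed already for $k=2$.

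**Proof:** We first use a dimension count, as in [11]. Consider the functions $\sum_{\{i,j\}\in E}(s.i)(s.j)$, where $E$ is a matching with $\lfloor\ell/2\rfloor$ edges. There are $2^{(1/2-o(1))\ell\lg\ell}$ such functions, and their linkage partitions are distinct.

By Lemma 9, their final states lie in a common subspace of dimension at most $(2^\ell(\ell+1))^Q$. For states in a $d$-dimensional subspace, the probabilities of identifying each one correctly sum to at most $d$. Hence $Q\ge(\frac12-o(1))\lg\ell$.

For $k\le3$ we have $B=O(1)$, so nothing more is needed. For $k\ge4$, put the subfunction $x_1x_2\,g_r(x_3,\dots,x_k)$ on the $r$th of $\lfloor\ell/k\rfloor$ blocks. The first two positions of this block lie in the same group exactly when $g_r$ is nonzero. Lemmas 9–10, applied to tables of size $2^{k-2}$, give $Q=\Omega(B/\sqrt k)$. ■

Our last result shows that the restriction on the values of the subfunctions is essential.

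**Theorem 5.** If $1\le n\le\ell$ and $w\ge8n^3$, then finding a global optimum of a function in $\mathcal F(\ell,1,w)$ requires at least $n/2$ queries.

**Proof:** Let $H=2^{2n^2+4}$. Given signs $\sigma\in\{\pm1\}^n$, choose the weights $a_i$ independently, with $\sigma_ia_i$ uniform on $\{1,\dots,H^i\}$. Put

$$f(s)=\sum_{i=1}^n\big(H^n+a_i\cdot(s.i)\big).$$

The subfunctions take values between 0 and $2H^n<2^w$. An optimum reveals $\sigma$. An optimizer therefore distinguishes a uniformly random $\sigma$ of even parity from one of odd parity, with a gap of at least $1/3$ in acceptance probability.

Suppose $2Q<n$, and fix any $2Q$ strings in $\{0,1\}^n$. By Cramer's rule, there is a nonzero integer vector $v$ orthogonal to all of them, with entries of absolute value at most $n!$. Let $i$ be the first index with $v_i\ne0$, and assume $v_i>0$. Adding $\lfloor(H^i+1)/v_i\rfloor\,v$ to the weight vector does not change $f$ on the chosen strings.

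Apply this shift to weights drawn with $\sigma_i=-1$. The weight $a_i$ becomes uniform on an interval displaced by less than $n!$ from $\{1,\dots,H^i\}$. Earlier weights are unchanged. Each later weight $a_j$ moves by at most $2H^in!$ and is uniform on an interval of length at least $H^{i+1}$. The shifted distribution is therefore within total variation distance $2n\cdot n!/H$ of the distribution with $\sigma_i=+1$ and the other signs unchanged.

Flipping $\sigma_i$ pairs the even sign vectors with the odd ones. So the expectation of each term in Lemma 9 differs between the two parities by at most $4n\cdot n!/H$. There are at most $2^{n^2}$ terms, and $n\cdot n!\le2^{n^2}$. The gap is thus at most $1/4$, a contradiction. ■

## 7 Discussion

The algorithm does learn something about linkage. After Lemma 8, a position may know that it is linked to a position with label 7. It has not learned which of the many positions with that label is its partner. For fixed $k$ and $w$, this partial knowledge costs $O(1)$ queries and suffices for optimization, while Theorem 4 shows that identifying the partners costs $\Omega(\log\ell)$.

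The upper bounds are statements about query complexity. They assume that $f$ can be evaluated in superposition and that $k$ and $w$ are known. The claim of certainty also assumes exact gates with arbitrary angles. The polynomial factors are large, and we have not tried to reduce them. In particular, Theorem 5 shows that some power of $w$ is necessary but does not determine the right one.

Our method depends on exact separability, as Streeter's does. Interactions between groups would destroy the tensor product structure on which the analysis rests. We do not know how much of the result survives when such interactions are weak, or when subfunctions overlap.

## 8 Conclusion

We have determined the bounded-error quantum query complexity of optimizing order-$k$ additively separable functions with $w$-bit integer subfunctions, and of discovering their linkage, up to factors polynomial in $k$ and $w$. The two problems have the same cost, up to those factors, while $\lg\ell\le2^k$. For longer strings the cost of linkage discovery continues to grow and the cost of optimization does not. For fixed order and precision, a constant number of queries finds a global optimum with certainty, although that many queries cannot reveal which positions belong together.

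## References

1. R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.
2. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5), 1997.
3. E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM Journal on Computing*, 26(5), 1997.
4. M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46, 1998.
5. G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.
6. N. H. Bshouty and H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. arXiv:1001.0405, 2010.
7. H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. FOCS*, 1999.
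8. J. Burke and C. McGoldrick. Quantum search without global diffusion. arXiv:2604.15435, 2026.
9. S.-S. Choi, K. Jung, and J. H. Kim. Almost tight upper bound for finding Fourier coefficients of bounded pseudo-Boolean functions. In *Proc. COLT*, 2008.
10. S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory of Computing Systems*, 39, 2006.
11. E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Physical Review A*, 60, 1999.
12. R. B. Heckendorn and A. H. Wright. Efficient linkage discovery by limited probing. *Evolutionary Computation*, 12(4), 2004.
13. D. Herman, G. Ozgul, A. Apte, J. L. Kim, A. Prakash, J. Shen, and S. Chakrabarti. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.
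14. Z. Jiang, E. G. Rieffel, and Z. Wang. Near-optimal quantum circuit for Grover's unstructured search using a transverse field. *Physical Review A*, 95, 2017.
15. T. Lee, M. Santha, and S. Zhang. Quantum algorithms for graph problems with cut queries. In *Proc. SODA*, 2021.
16. A. Montanaro and C. Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611, 2020.
17. A. Montanaro and L. Zhou. Quantum speedups in solving near-symmetric optimization problems by low-depth QAOA. arXiv:2411.04979, 2024.
18. R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
19. M. J. Streeter. Upper bounds on the time and space complexity of optimizing additively separable functions. In *Proc. GECCO*, LNCS 3103, 2004.
20. S. Tani, H. Kobayashi, and K. Matsumoto. Exact quantum algorithms for the leader election problem. *ACM Transactions on Computation Theory*, 4(1), 2012.
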